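\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Stair}{\mathrm{Stair}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{How Fast Can Subgraph Counting Error Fall as Fine-Grained Edge Privacy Is Relaxed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fine-grained relationship differential privacy, introduced by Zheng et al., gives larger privacy budgets to less sensitive edges of a decentralized social graph. We determine how much accuracy these budgets can buy for $k$-star counting. Fix $k\ge2$ and a number of public privacy levels. Let the degree bound $d$ be large, and let the budgets lie between a positive constant and $\ln(d/16)$. For every assignment of levels to pairs of users, we find the optimal worst-case variance of an unbiased estimator up to a constant factor, with and without interaction. For $n$ users and a common budget $\eps$, it is $\Theta(nd^{2k-2}\ee^{-\eps/2})$ in one round and $\Theta(nd^{2k-2}\ee^{-2\eps/3})$ in two or more rounds, and in this case bias does not help. Thus halving the budget between the endpoints of an edge is optimal in one round, a second round improves the exponent, and further rounds do not. The lower bounds come from a Cram\'er--Rao argument that allows the hidden edges to overlap. For triangle counting without a degree bound, and with a sensitive core in an otherwise public graph, the same argument is tight in one round, and tight with interaction when the core is small.
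\end{abstract}

\section{Introduction}
In a decentralized social network, each user knows only her own neighbors, and an analyst estimates subgraph counts from randomized reports. Zheng, Deng, Zhang, Shen and Cao \cite{zheng} observed that some relationships need less protection than others. Their fine-grained relationship differential privacy (FGR-DP) gives each pair of users a level $l$ with a budget $\eps_l$. On graphs of maximum degree $d$, their one-round unbiased $k$-star estimator has variance of order
\[
\Delta^2\sum_l n_l/\eps_l^2,\qquad \Delta=d^{k-1},
\]
where $n_l$ users have their strictest pair at level $l$. Each user spends only half of her budget, because both endpoints report on each edge.

The purpose of FGR-DP is to give most pairs a generous budget, so we ask how quickly the error can fall as the budgets grow. For a small budget, halving costs a constant factor. For a large budget, noise can decay exponentially, and halving changes the exponent. The way a budget is shared between endpoints and between rounds then decides the order of the error.

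Existing lower bounds do not settle this. The one-round bound of Imola et al.\ \cite{imola} has order $n\Delta^2\ee^{-\eps}$ for large $\eps$. It hides independent bits on a matching, where randomized response attains that error. A stronger bound needs many hidden edges at each user, and these edges are dependent once the reports are known.

Our contributions are as follows. The first three assume a fixed $k\ge2$, a fixed number of levels, large $d$, and budgets between a positive constant and $\ln(d/16)$.
\begin{enumerate}
\item For every assignment of levels, we determine the optimal variance of unbiased one-round $k$-star counting. It depends on the largest set of sensitive pairs in which the degrees of adjacent nodes have product at most $\ee^{\eps}$.
\item We do the same for interactive protocols. The answer depends on the largest set of sensitive pairs of maximum degree at most $\ee^{\eps/3}$, and two rounds attain it.
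\item For a common budget, the optimal mean squared errors are $\Theta(n\Delta^2\ee^{-\eps/2})$ and $\Theta(n\Delta^2\ee^{-2\eps/3})$. Interaction therefore helps by an unbounded factor, although every star is visible to its center.
\item For triangles, with no degree bound and a sensitive core in an otherwise public graph, we determine the one-round error. We determine the interactive error when the core is small. When all pairs are sensitive, we only place the interactive exponent between $6/11$ and $2/3$.
\end{enumerate}

Section~\ref{s:rel} reviews earlier work and Section~\ref{s:pre} fixes the model. Section~\ref{s:res} states the results. Sections~\ref{s:up} and~\ref{s:low} prove the upper and lower bounds, and Section~\ref{s:con} concludes.

\section{Related Work}\label{s:rel}
\textbf{Graph analysis with local privacy.}
Imola et al.\ \cite{imola} defined relationship DP and found the optimal one-round dependence on $n$ and $d$ for $k$-stars. Eden et al.\ \cite{eden} proved that one-round triangle counting needs additive error $\Omega(n^2)$ for small $\eps$. We borrow their idea of weighting a hidden edge by attaching its endpoints to auxiliary nodes. Chen and Peng \cite{chen} found the optimal interactive dependence on $n$ and $d$ for every fixed pattern, up to logarithms, for a fixed common budget $\eps\le1$. Our second rounds use a first-order correction, as their two-round algorithm does. To our knowledge, no earlier work determines the dependence on a large budget, even with one level.

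\textbf{Noise for large budgets.}
We use geometric noise \cite{ghosh} and staircase noise \cite{geng}. The exponent $2/3$ appears in \cite{geng} for a curator who adds noise to one real query. That result does not say whether users who share edges must each pay this price. Estimating stars from debiased noisy degrees is due to Hillebrand et al.\ \cite{hss}, and geometric noise is debiased in \cite{hips}. These tools already give our one-round upper bound for a common budget. The matching lower bound is new.

\textbf{Fine-grained privacy.}
Budgets that depend on the input value were studied for tabular data in \cite{uldp,idldp}. Zheng et al.\ \cite{zheng} attached budgets to edges and proved upper bounds for stars and triangles, but no lower bounds.

\section{Problem Statement and Preliminaries}\label{s:pre}
\subsection{Notations}
A graph $G$ on $n$ nodes has adjacency matrix $\mathbf A=(a_{uv})$, rows $\mathbf a_v$ and degrees $d_v$. It has $f_\star(G)=\sum_v\binom{d_v}{k}$ $k$-stars and $f_\triangle(G)$ triangles. For a set $F$ of pairs, $d_F(v)$ is the number of pairs of $F$ at $v$. We write $\partial_ef(G)=f(G+e)-f(G-e)$, and $a\lesssim b$ for $a=O(b)$.

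In the next two definitions, $\theta$ is at least a positive constant.

\begin{definition}[Geometric noise \cite{ghosh}]
$\Geo(\theta)$ takes the value $j\in\mathbb Z$ with probability proportional to $\ee^{-\theta|j|}$.
\end{definition}
Adding it to a count costs budget $\theta$. Each absolute moment of fixed positive order is $O(\ee^{-\theta})$. With $q=\ee^{-\theta}$, put
\[
\mathcal Dg(z)=g(z)-\tfrac{q}{(1-q)^2}\big(g(z+1)-2g(z)+g(z-1)\big).
\]
For bounded $g:\mathbb Z\to\mathbb R$ and $m\in\mathbb Z$, we have \cite[Thm.~1]{hips}
\begin{equation}\label{debias}
\E\,\mathcal Dg(m+\Geo(\theta))=g(m).
\end{equation}

\begin{definition}[Staircase noise \cite{geng}]
$\Stair(\Lambda,\theta)$ has density proportional to $\exp(-\theta\lceil |z|/\Lambda-\delta\rceil)$, where $\delta=\ee^{-\theta/3}$.
\end{definition}
Adding it to a real query of sensitivity $\Lambda$ costs budget $\theta$. It has mean zero and variance $O(\Lambda^2(\delta^2+\ee^{-\theta}/\delta))=O(\Lambda^2\ee^{-2\theta/3})$.

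\subsection{Problem Statement}
\textbf{System model.}
In each round, every node broadcasts a message computed from its row, its own private coins, public coins and earlier broadcasts. There are no private channels. The analyst outputs $\hat f(t)$, where the transcript $t$ contains all messages and public coins. Private coins are independent, so the probability of $t$ factors as
\begin{equation}\label{rect}
P_G(t)=Q_0(t)\prod_vQ_v(\mathbf a_v,t).
\end{equation}
Here $Q_0$ accounts for the public coins and $Q_v$ for the messages of $v$. For continuous messages, read densities and integrals in place of probabilities and sums.

Each pair $e$, whether or not it is an edge, has a public level $l(e)\in\{1,\dots,L\}$. The budgets are $\eps_1<\dots<\eps_L$.

\begin{definition}[FGR-DP \cite{zheng}]
A protocol satisfies FGR-DP if $P_G(t)\le\ee^{\eps_{l(e)}}P_{G'}(t)$ for all $t$ whenever $G$ and $G'$ differ only in the pair $e$.
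\end{definition}
For $L=1$ this is relationship DP \cite{imola}. By composition, it suffices that the reports depending on $e$ cost at most $\eps_{l(e)}$ in total.

For stars, we fix $k\ge2$, $L$ and $\eta\in(0,1]$, and assume
\begin{equation}\label{range}
d_0\le d\le n-1,\qquad \eta\le\eps_1,\qquad \ee^{\eps_L}\le d/16,
\end{equation}
where $d_0=d_0(k)$ is a sufficiently large constant. Implied constants depend only on $k,L,\eta$. Privacy is required on all graphs. Unbiasedness, worst-case variance and worst-case mean squared error (MSE) refer to graphs of maximum degree at most $d$.

\section{Optimal Error under FGR-DP}\label{s:res}
\subsection{$k$-stars Counting}
\begin{definition}
Let $H_l$ be the set of pairs of level at most $l$, and let $N_l$ be the number of nodes that it touches. With maxima over $F\subseteq H_l$, put
\begin{align*}
\Phi_l&=\max\{|F|: d_F(u)d_F(v)\le\ee^{\eps_l}\text{ for all }uv\in F\},\\
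\Psi_l&=\max\{|F|: d_F(v)\le\ee^{\eps_l/3}\text{ for all }v\}.
\end{align*}
\end{definition}

\begin{theorem}\label{main}
Assume \eqref{range}. The optimal worst-case variance of an unbiased FGR-DP estimator of $f_\star$ is
\begin{align*}
&\Theta\Big(\Delta^2\sum_l\ee^{-\eps_l}(N_l+\Phi_l)\Big)&&\text{in one round},\\
&\Theta\Big(\Delta^2\sum_l\ee^{-\eps_l}\Psi_l\Big)&&\text{in two or more rounds}.
\end{align*}
Apart from the terms $N_l$, the lower bounds also hold for the MSE of biased estimators.
\end{theorem}

\textbf{Example.}
The motivating case in \cite{zheng} protects pairs of core users more strictly than other pairs. Each $H_l$ is then a clique.

\begin{corollary}\label{cor}
Assume \eqref{range}, and let each $H_l$ be a clique on $N_l\ge2$ nodes. The optimal worst-case MSE for $f_\star$, over all FGR-DP estimators, is
\[
\Theta\Big(\Delta^2\sum_lN_l\min\{N_l\ee^{-\eps_l},\,\ee^{-\rho\eps_l}\}\Big),
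\]
with $\rho=1/2$ in one round and $\rho=2/3$ in two or more rounds.
\end{corollary}
\begin{proof}
For $F$ as in the definition of $\Phi_l$,
\[
2\ee^{-\eps_l/2}|F|\le\sum_{uv\in F}\Big(\frac1{d_F(u)}+\frac1{d_F(v)}\Big)\le N_l .
\]
Also $\Psi_l\le N_l\ee^{\eps_l/3}$, and both parameters are at most $N_l^2$. Unions of disjoint maximum matchings attain these bounds up to constants. Hence $\Phi_l=\Theta(N_l\min\{N_l,\ee^{\eps_l/2}\})$ and $\Psi_l=\Theta(N_l\min\{N_l,\ee^{\eps_l/3}\})$. In particular $N_l\lesssim\Phi_l$, so unbiasedness is not needed.
\end{proof}

Take two levels and $N_1\ge\ee^{\eps_1/2}$. Within the range \eqref{range}, raising $\eps_2$ stops improving the order of the error at $\eps_1+\rho^{-1}\ln(n/N_1)$. For the estimator of \cite{zheng}, the corresponding point is about $\eps_1\sqrt{n/N_1}$.

\subsection{Triangle Counting}
\begin{theorem}\label{tri}
Let $n$ be sufficiently large, $4\le N\le n$ and $1\le\eps\le\ln N$. Give budget $\eps$ to the pairs inside a core of $N$ nodes, and leave all other pairs unprotected. The optimal worst-case MSE for $f_\triangle$ over all $n$-node graphs is
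\begin{enumerate}
\item $\Theta(n^2N^2\ee^{-\eps})$ in one round;
\item $\Omega(n^2N\ee^{-2\eps/3})$ in any number of rounds;
\item $O(n^2N\ee^{-2\beta/3}+N^3\ee^{-3\alpha})$ in two rounds, whenever $\alpha+\beta=\eps$ and $\alpha,\beta\ge1/10$.
\end{enumerate}
\end{theorem}
With $\alpha=1/10$, parts 2 and 3 match when $N\le n\ee^{-\eps/3}$. For $N=n$, the choice $\alpha=2\eps/11$ gives $O(n^3\ee^{-6\eps/11})$, which does not match part 2. Table~\ref{tab} lists the bounds for a common budget.

\begin{table}[t]
\caption{Optimal MSE for a common budget, under the assumptions of Theorems \ref{main} and \ref{tri}}\label{tab}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{lll}\toprule
 & One round & Two or more rounds\\\midrule
$f_\star$ & $\Theta(n\Delta^2\ee^{-\eps/2})$ & $\Theta(n\Delta^2\ee^{-2\eps/3})$\\
$f_\triangle$ & $\Theta(n^4\ee^{-\eps})$ & $\Omega(n^3\ee^{-2\eps/3})$, $O(n^3\ee^{-6\eps/11})$\\\bottomrule
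\end{tabular}
\end{table}

\section{Subgraph Counting Mechanisms}\label{s:up}
\subsection{$k$-stars Counting in One Round}
Algorithm~\ref{a1} reports a sparse set of pairs individually. The remaining pairs enter degree reports, with their budgets divided between the endpoints. The sets $F_l$ and the divisions depend only on the public levels.

\begin{algorithm}[t]
\caption{One-round $k$-star counting}\label{a1}
\For{each level $l$}{
Start with $F_l=\emptyset$. Scan the pairs $uv$ of level $l$. Add $uv$ to $F_l$ if currently $(d_{F_l}(u)+1)(d_{F_l}(v)+1)\le\ee^{\eps_l}/16$, and otherwise reject it\;
For $e\in F_l$, one endpoint reports $a_e+\Geo(\eps_l)$\;
Set $\theta_v=\max\{\eta/2,\ \eps_l-\ln(4d_{F_l}(v)+4)\}$\;
Each node $v$ in a rejected pair reports its number of edges among the rejected pairs, plus $\Geo(\theta_v)$\;
}
Sum the reports on pairs of $\bigcup_lF_l$ at $v$ and the counts reported by $v$, obtaining $d_v+\xi_v$\;
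Let $\psi_v$ be the polynomial of degree $k$ with $\E\psi_v(m+\xi_v)=\binom mk$ for all $m$\;
\Return $\sum_v\psi_v(d_v+\xi_v)$\;
\end{algorithm}

\begin{theorem}\label{u1}
Under \eqref{range}, Algorithm~\ref{a1} satisfies FGR-DP, is unbiased, and has variance $O(\Delta^2\sum_l\ee^{-\eps_l}(N_l+\Phi_l))$.
\end{theorem}
\begin{proof}
\emph{Privacy.} A pair of $F_l$ costs $\eps_l$, and a rejected pair $uv$ costs $\theta_u+\theta_v$. If both maxima equal their second argument, the rejection rule gives $\theta_u+\theta_v<\eps_l$. Otherwise the sum is at most $\max\{\eta,\ \eta/2+\eps_l-\ln4\}\le\eps_l$.

\emph{Size of $F_l$.} If $uv$ is the $i$th accepted pair at $u$ and the $j$th at $v$, then $ij\le\ee^{\eps_l}/16$. Using final degrees, at most $\sum_vd_{F_l}(v)/4=|F_l|/2$ pairs have $i<d_{F_l}(u)/4$ or $j<d_{F_l}(v)/4$. All other pairs satisfy $d_{F_l}(u)d_{F_l}(v)\le\ee^{\eps_l}$. Thus $|F_l|\le2\Phi_l$.

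\emph{Variance.} Let $\nu_v$ be the sum of $\ee^{-\theta}$ over the independent noises $\Geo(\theta)$ that form $\xi_v$. Since $d_{F_l}(v)\le\ee^{\eps_l}$, we have $\nu_v\le2L$. Expanding the power gives $\E\xi_v^{2j}\lesssim\nu_v$ for $1\le j\le k$. On polynomials of degree at most $k$, the map $\psi\mapsto\E\psi(\cdot+\xi_v)$ is triangular, with unit diagonal and bounded entries. So $\psi_v$ exists and has bounded coefficients. The estimator is unbiased, and
\[
\Var\psi_v(d_v+\xi_v)\le\E(\psi_v(d_v+\xi_v)-\psi_v(d_v))^2\lesssim\Delta^2\nu_v.
\]
Each noise enters at most two of the $\xi_v$. Hence each nonconstant component of the orthogonal (Hoeffding) decomposition of the output receives terms from at most two nodes. The variance of the sum is therefore at most twice the sum of the variances. Finally,
\[
\sum_v\nu_v\le\sum_l\ee^{-\eps_l}\big(2|F_l|+4(2|F_l|+N_l)\big).\qedhere
\]
\end{proof}

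\subsection{$k$-stars Counting in Two Rounds}
Algorithm~\ref{a2} spends a constant budget to replace $f_\star$ by a linear function with public coefficients. After that, only one endpoint reports on each pair. Let $B(z)=\binom zk$, viewed as a polynomial. Let $\bar z$ be the point of $[0,d]$ nearest to $z$, and put
\[
T_m(z)=B(\bar z)+(m-\bar z)B'(\bar z).
\]
This is affine in $m$, with slope $O(\Delta)$ uniformly in $z$.

\begin{algorithm}[t]
\caption{Two-round $k$-star counting}\label{a2}
Round 1: each $v$ reports $D_v=d_v+\Geo(\eta/4)$\;
Define $y_v,w_v$ by $(\mathcal DT_m)(D_v)=y_v+w_vm$, using $\theta=\eta/4$ in $\mathcal D$. Let $\Lambda=O(\Delta)$ bound all $2|w_v|$\;
\For{each level $l$, in Round 2,}{
Take a maximal set $F_l$ of level-$l$ pairs with degrees at most $b_l=\ee^{\eps_l/3}$\;
For $uv\in F_l$, one endpoint reports $(w_u+w_v)(a_{uv}+\Geo(\eps_l-\eta/2))$\;
Assign every other level-$l$ pair to an endpoint of $F_l$-degree $\lfloor b_l\rfloor$\;
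Each such endpoint reports the sum of $(w_u+w_v)a_{uv}$ over its assigned pairs, plus $\Stair(\Lambda,\eps_l-\eta/2)$\;
}
\Return $\sum_vy_v$ plus all reports of Round 2\;
\end{algorithm}

\begin{theorem}\label{u2}
Under \eqref{range}, Algorithm~\ref{a2} satisfies FGR-DP, is unbiased, and has variance $O(\Delta^2\sum_l\ee^{-\eps_l}\Psi_l)$.
\end{theorem}
\begin{proof}
The assignment exists because $F_l$ is maximal. A pair of level $l$ costs $\eta/2$ in Round 1 and $\eps_l-\eta/2$ in Round 2.

Given Round 1, the output has mean $\sum_vY_v$, where $Y_v=(\mathcal DT_{d_v})(D_v)$. By \eqref{debias}, $\E Y_v=T_{d_v}(d_v)=B(d_v)$. For $m\in[0,d]$, Taylor's theorem gives $|T_m(z)-B(m)|\lesssim d^{k-2}(z-m)^2$. The $Y_v$ are independent, so
\[
\Var\sum_vY_v\lesssim nd^{2k-4}\lesssim\Delta^2\ee^{-\eps_L}\Psi_L.
\]
The last step uses $\ee^{\eps_L}\le d$ and $\Psi_L\ge\lfloor n/2\rfloor$, which holds because $H_L$ contains all pairs.

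At level $l$ there are at most $\Psi_l$ individual reports, each of conditional variance $O(\Delta^2\ee^{-\eps_l})$. There are at most $2\Psi_l/\lfloor b_l\rfloor\le4\Psi_l\ee^{-\eps_l/3}$ staircase reports, each of conditional variance $O(\Delta^2\ee^{-2\eps_l/3})$. Summing proves the bound.
\end{proof}

\subsection{Triangle Counting}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{tri}]
Publish the unprotected pairs. Let one endpoint report each core pair by debiased randomized response with budget $\alpha$. This gives a symmetric matrix $\bX=\mathbf A+\bZ$. The entries of $\bZ$ on distinct core pairs are independent, centered and bounded, with variance $O(\ee^{-\alpha})$. All its other entries are zero.

For one round, take $\alpha=\eps$ and output $\tr\bX^3/6$. The error is a sum of orthogonal monomials in the noise. There are $O(N^2)$ linear monomials with coefficients at most $n$, and $O(N^3)$ others with coefficients at most $1$. The MSE is $O(n^2N^2\ee^{-\eps})$.

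For two rounds, use
\[
6f_\triangle=\tr\bX^3-3\tr(\bX^2\bZ)+3\tr(\bX\bZ^2)-\tr\bZ^3 .
\]
The first term is public. We drop the last, whose second moment is $O(N^3\ee^{-3\alpha})$. Each node $v$ knows its row $z_v$ of $\bZ$.

The second term is linear in the core pairs, with public coefficients $O(n)$. Assign each pair to one endpoint, and release each node's sum with staircase noise of budget $\beta-1/20$. The total variance is $O(n^2N\ee^{-2\beta/3})$.

For the third term, $\tr(\bX\bZ^2)=\sum_vz_v^\top\bX z_v$. Given $\bX$, each possible list of core neighbors of $v$ determines a vector $z$ in the role of $z_v$. Call the list \emph{good} if $|(\bX z)_u|\le M:=C\sqrt{N\ln n}$ for all core nodes $u\ne v$, where $C$ is a large constant. Since
\[
z^\top\bX z-z'^\top\bX z'=(z-z')^\top\bX(z+z'),
\]
the quadratic form is $2M$-Lipschitz on good lists in Hamming distance. Extend it to all lists with the same Lipschitz constant and with values $O(N^2)$, using zero if no list is good. This is the Lipschitz extension method of \cite{knrs}; we do not claim an efficient implementation. Each core node releases its value with Laplace noise of budget $1/40$. The total variance is $O(N^2\ln n)$, which is $O(n^2N\ee^{-2\beta/3})$ because $\ee^\beta\le n$.

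For $u\ne v$, the sum $(\bX z_v)_u=\sum_{w\ne u,v}X_{uw}Z_{wv}$ has independent, centered, bounded terms. By Hoeffding's inequality, all true lists are good with probability at least $1-n^{-6}$. The remaining event adds $O(1)$ to the MSE. Each core pair costs $\alpha+(\beta-1/20)+2/40=\eps$.
\end{proof}

\section{Lower Bounds}\label{s:low}
\subsection{Overlapping Hidden Edges}
We attach a score to each hidden edge. If the scores are nearly uncorrelated, the Cauchy--Schwarz step of the van Trees inequality \cite{gill} forces a large error. We show that two scores can be positively correlated only if their edges meet and the transcript confuses one with the other. Such confusion also forces error, provided the two edges contribute differently to the count.

Fix an FGR-DP protocol, a set $F$ of pairs with budgets at most $\eps$, and a graph $G_0$ containing no pair of $F$. Put $\lambda=\ee^{-\eps}$. Draw a uniform subset $x\subseteq F$ and run the protocol on $G_0\cup x$. Let $p(x,t)$ be the joint law, write $f(x)=f(G_0\cup x)$, and put
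\[
R=\E(\hat f(t)-f(x))^2,
\]
which we may assume finite. By privacy, the set of possible transcripts does not depend on $x$, and we restrict to this set. For $e\in F$ define
\[
S_e(x,t)=\begin{cases}\lambda\,p(x-e,t)/p(x,t),&e\in x,\\-\lambda,&e\notin x.\end{cases}
\]
A \emph{wedge} is a set $s=\{vu,vu'\}$ of two pairs of $F$, with \emph{center} $v$ and \emph{ends} $u,u'$. Its confusion is
\[
\mu_s=\sum_t\sum_{x\supseteq s}\min\{p(x-vu,t),\,p(x-vu',t)\}.
\]

\begin{lemma}\label{score}
The scores have the following properties.
\begin{enumerate}
\item[(a)] $\E[(f-\hat f)S_e]=\frac\lambda2\E\partial_ef$ and $\E S_e^2\le\lambda$.
\item[(b)] $\E S_eS_{e'}=0$ if $e$ and $e'$ share no node.
\item[(c)] For a wedge $s=\{e,e'\}$, $\Gamma_s:=\E S_eS_{e'}\le\lambda\mu_s$.
\item[(d)] For a one-round protocol, $\Gamma_s$ depends on $G_0$ only through the row of the center of $s$.
\end{enumerate}
\end{lemma}
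\begin{proof}
A change of variable gives, for integrable $\varphi$,
\begin{equation}\label{parts}
\E[\varphi S_e]=\lambda\E\big[\one_{e\notin x}\,(\varphi(x+e,t)-\varphi(x,t))\big].
\end{equation}
Taking $\varphi=f-\hat f$ proves the first part of (a). Privacy gives $|S_e|\le1$, and $\E|S_e|=\lambda$, which proves the second.

By \eqref{rect}, $S_{e'}$ depends on $x$ only through the rows of the endpoints of $e'$. Taking $\varphi=S_{e'}$ in \eqref{parts} proves (b).

For (c), the event that neither pair is in $x$ contributes $\lambda^2/4$. Each of the two events that exactly one is in $x$ contributes $-\lambda^2/4$. Hence
\begin{equation}\label{gamma}
\Gamma_s=\E[\one_{s\subseteq x}S_eS_{e'}]-\lambda^2/4 .
\end{equation}
When $s\subseteq x$, both scores lie in $[0,1]$, so their product is at most their minimum. Finally, $\E[\one_{s\subseteq x}\min\{S_e,S_{e'}\}]=\lambda\mu_s$.

For (d), let $e=vu$ and $e'=vu'$, and condition on $x\supseteq s$ and on the public coins. Then $S_e=\lambda r_{v,e}r_{u,e}$, where $r_{w,e}$ is the likelihood ratio of the message of $w$ without and with $e$. Messages of different nodes are independent, and each ratio has mean one. The expectation in \eqref{gamma} therefore equals $\lambda^2\E[\one_{s\subseteq x}r_{v,e}r_{v,e'}]$, which involves only the message of $v$.
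\end{proof}

\begin{lemma}\label{swap}
Suppose $f(x)$ is a sum of terms, each depending only on the pairs at one node. For each wedge $s=\{e,e'\}$, suppose $|f(x-e)-f(x-e')|\ge\gamma_s\ge0$ for all $x\supseteq s$. Let $\pi_s\ge0$ be weights such that the wedges containing any one node have total weight at most $1$. Then
\[
R\ge\frac1{24}\sum_s\pi_s\gamma_s^2\mu_s .
\]
\end{lemma}
\begin{proof}
Let $\mathcal M$ be a family of node-disjoint wedges. Condition on $t$ and on all pairs outside these wedges. By \eqref{rect}, the states of the wedges are independent, and $f$ is a sum of functions of the individual states. Thus
\[
R\ge\sum_{s\in\mathcal M}\E\Var(f\mid t,x\setminus s)\ge\frac12\sum_{s\in\mathcal M}\gamma_s^2\mu_s .
\]
For the second inequality, keep only the two states of $s$ with exactly one edge. If they have masses $p_1,p_2$ and values $f_1,f_2$, then $p_1(f_1-m)^2+p_2(f_2-m)^2\ge\frac12\min\{p_1,p_2\}(f_1-f_2)^2$ for every $m$.

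Now mark each wedge independently with probability $\pi_s/6$. Let $\mathcal M$ consist of the marked wedges that share no node with another marked wedge. A wedge has three nodes, so $\Pr[s\in\mathcal M]\ge(\pi_s/6)(1-3/6)$. Take expectations.
\end{proof}

We combine the lemmas through the following implication, valid for $m>0$:
\begin{equation}\label{close}
(m\Delta)^2\lesssim R\,(m+R/\Delta^2)\quad\Longrightarrow\quad R\gtrsim m\Delta^2 .
\end{equation}
Indeed, if $R\le m\Delta^2$, then $R(m+R/\Delta^2)\le2mR$.

\subsection{$k$-stars Counting}
\textit{Padding.}
Given $F$, averaging provides a set $U$ of $\lfloor n/2\rfloor$ nodes that spans at least a tenth of $F$. Discard the other pairs of $F$. Number the nodes of $U$, and number the remaining nodes cyclically. For integers $g_i\in[d/4,d/2]$, let $G_0$ join node $i$ of $U$ to the outside nodes $i+1,\dots,i+g_i$. Its maximum degree is at most $d/2$, and the row of $i\in U$ depends only on $g_i$.

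Put $c(m)=\binom m{k-1}$. Then $\partial_{uv}f_\star=c(d_u)+c(d_v)$, with degrees taken without $uv$. For $uv\in F$ this is $\Omega(\Delta)$. Also,
\begin{equation}\label{slope}
c(m')-c(m)\gtrsim d^{k-2}(m'-m)\quad(m'\ge m\ge d/4).
\end{equation}
Suppose $F$ has maximum degree at most $b\le d/16$. Then every $G_0\cup x$ obeys the degree bound. Exchanging $vu$ for $vu'$ preserves the degree of $v$, so for $x\ni vu,vu'$,
\begin{equation}\label{gap}
|f_\star(x-vu)-f_\star(x-vu')|\gtrsim d^{k-2}(|g_u-g_{u'}|-b).
\end{equation}

\begin{theorem}\label{l2}
Under \eqref{range}, for each $l$, every FGR-DP protocol for $f_\star$ has worst-case MSE $\Omega(\Delta^2\ee^{-\eps_l}\Psi_l)$, in any number of rounds.
\end{theorem}
\begin{proof}
Put $\eps=\eps_l$ and $b=\ee^{\eps/3}$, so that $\lambda=b^{-3}$. Take $F$ attaining $\Psi_l$ and restrict it to $U$.

\emph{Coloring.} Give the nodes independent uniform colors $\chi_v\in\{0,\dots,K-1\}$, where $K=\lceil28b\rceil$. For a wedge $s$ with ends $u,u'$, put $j_s=|\chi_u-\chi_{u'}|$. Let $\pi_s=1/(bj_s^2)$ if $j_s\ge1$, and $\pi_s=0$ otherwise. Then
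\[
\E\pi_s\le\frac2{bK}\sum_{j\ge1}j^{-2}\le\frac4{bK}.
\]
A node lies in at most $3b^2/2$ wedges. By Markov's inequality, their total weight exceeds $1$ with probability at most $6b/K$. Delete a pair if this happens at one of its endpoints, or if it belongs to a wedge with $j_s=0$. A pair is deleted with probability at most $(12b+2b)/K\le1/2$.

Fix a coloring under which at least half of the pairs survive, and now let $F$ denote the survivors. Then $|F|\ge\Psi_l/20$, every wedge has $j_s\ge1$, and the weights satisfy the condition of Lemma~\ref{swap}.

\emph{Confusion.} Put $h=\lfloor d/(5K)\rfloor$ and $g_v=\lceil d/4\rceil+h\chi_v$. Since $b\le d^{1/3}$ and $d\ge d_0$, we have $h\ge2b$ and $h\gtrsim d/b$. By \eqref{gap}, we can take $\gamma_s\gtrsim j_s\Delta/b$. Lemma~\ref{swap} gives
\begin{equation}\label{conf}
R\gtrsim\sum_s\frac1{bj_s^2}\cdot\frac{j_s^2\Delta^2}{b^2}\,\mu_s=\lambda\Delta^2\sum_s\mu_s .
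\end{equation}

\emph{Scores.} Let $S=\sum_{e\in F}S_e$. Lemma~\ref{score} and \eqref{conf} give $\E[(f_\star-\hat f)S]\gtrsim\lambda|F|\Delta$ and
\[
\E S^2\le\lambda|F|+2\lambda\sum_s\mu_s\lesssim\lambda|F|+R/\Delta^2 .
\]
Apply Cauchy--Schwarz and then \eqref{close} with $m=\lambda|F|$.
\end{proof}

In one round, the center of a wedge does not know the degrees of its ends. It therefore cannot arrange to confuse only edges with similar contributions. This allows a denser $F$.

\begin{theorem}\label{l1}
Under \eqref{range}, for each $l$, every one-round FGR-DP protocol for $f_\star$ has worst-case MSE $\Omega(\Delta^2\ee^{-\eps_l}\Phi_l)$. If it is unbiased, its worst-case variance is also $\Omega(\Delta^2\ee^{-\eps_l}N_l)$.
\end{theorem}
\begin{proof}
Put $\eps=\eps_l$. Draw independent uniform signs $\sigma_v$. Use the padding with $g_v=\lfloor d/2\rfloor$ if $\sigma_v=1$, and $g_v=\lceil d/4\rceil$ otherwise. We apply the lemmas for each fixed $\sigma$. Expectations below, including $R$, also average over $\sigma$.

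\emph{The term $\Phi_l$.} Take $F$ attaining $\Phi_l$ and restrict it to $U$. Its maximum degree is at most $\ee^\eps\le d/16$. For each $e\in F$, choose as its \emph{tail} $\tau(e)$ an endpoint of smallest $F$-degree. Put $S=\sum_e\sigma_{\tau(e)}S_e$. For $e=uv$ with tail $u$, the sign $\sigma_u$ is independent of $c(d_v)$, and $\E[\sigma_uc(d_u)]\gtrsim\Delta$ by \eqref{slope}. Hence
\[
\E[(f_\star-\hat f)S]\gtrsim\lambda|F|\Delta .
\]

Consider a wedge $s=\{e,e'\}$ with center $v$ and ends $u,u'$. By Lemma~\ref{score}(d), $\Gamma_s$ is a function of $\sigma_v$ alone. If either tail is an end, then $\E[\sigma_{\tau(e)}\sigma_{\tau(e')}\Gamma_s]=0$. Otherwise both tails are $v$, and we call $s$ \emph{outgoing}. In that case the cross term is
\[
\E\Gamma_s=2\E[\one_{\sigma_u\ne\sigma_{u'}}\Gamma_s]\le2\lambda\E[\one_{\sigma_u\ne\sigma_{u'}}\mu_s].
\]

A tail has $F$-degree at most $\ee^{\eps/2}$, so each node is the center of at most $\ee^\eps/2$ outgoing wedges. A node $u$ is an end of at most $\sum_{v:uv\in F}d_F(v)\le\ee^\eps$ wedges. We may therefore use Lemma~\ref{swap} with $\pi_s=\lambda/2$ on outgoing wedges whose ends have opposite signs, and $\pi_s=0$ elsewhere. For these wedges, \eqref{gap} gives $\gamma_s\gtrsim\Delta$. Consequently,
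\begin{align*}
\E S^2&\le\lambda|F|+4\lambda\sum_{s\text{ outgoing}}\E[\one_{\sigma_u\ne\sigma_{u'}}\mu_s]\\
&\lesssim\lambda|F|+R/\Delta^2 .
\end{align*}
Cauchy--Schwarz and \eqref{close} give $R\gtrsim\lambda\Delta^2\Phi_l$.

\emph{The term $N_l$.} Here we use a Chapman--Robbins argument \cite{cr}. Let each of the $N_l$ nodes choose an incident pair of $H_l$ and be its tail. Keep one copy of any pair chosen twice, and restrict to $U$. This gives a set $F$ of at least $N_l/20$ pairs with distinct tails.

Run the protocol on $G_0$, and put $S'_e=P_{G_0+e}(t)/P_{G_0}(t)-1$. Privacy gives $\E(S'_e)^2\le\ee^\eps$. Both graphs obey the degree bound, so unbiasedness gives
\[
\E[(\hat f-f_\star(G_0))S'_e\mid\sigma]=\partial_ef_\star(G_0).
\]
As in Lemma~\ref{score}(d), $1+S'_e$ is a product of two likelihood ratios of mean one, one for each endpoint. Thus $\E[S'_eS'_{e'}\mid\sigma]$ is zero for disjoint pairs, and for a wedge it depends only on the sign of the center. No wedge is outgoing. So $S'=\sum_e\sigma_{\tau(e)}S'_e$ satisfies $\E(S')^2\le\ee^\eps|F|$ and $\E[(\hat f-f_\star(G_0))S']\gtrsim\Delta|F|$. Cauchy--Schwarz finishes the proof.
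\end{proof}

A sum over levels is at most $L$ times its largest term. Theorems~\ref{u1}--\ref{l1} therefore prove Theorem~\ref{main}.

\subsection{Triangle Counting}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{tri}]
Take disjoint sets $U_1,U_2$ of $\lfloor N/4\rfloor$ core nodes each, and order the remaining $r\ge n/2$ nodes. Let $G_0$ join each $u\in U_1$ to the first $g_u$ of them, and each $v\in U_2$ to the last $g_v$. For $x\subseteq U_1\times U_2$,
\[
f_\triangle(x)=\sum_{uv\in x}\max\{g_u+g_v-r,\,0\}.
\]

For part 1, take $F=U_1\times U_2$ and independent uniform signs. As in \cite{eden}, set $g_v=r$ if $\sigma_v=1$, and $g_v=0$ otherwise. For $S=\sum_{uv\in F}\sigma_u\sigma_vS_{uv}$, Lemma~\ref{score}(a) gives $\E[(f_\triangle-\hat f)S]=\lambda|F|r/8$. All cross terms of $\E S^2$ vanish by (b) and (d), so $\E S^2\le\lambda|F|$. Hence $R\ge\lambda|F|r^2/64$.

For part 2, put $b=\ee^{\eps/3}\le N^{1/3}$. Take $F\subseteq U_1\times U_2$ with maximum degree at most $b$ and $\Omega(Nb)$ pairs. Color and prune it as in Theorem~\ref{l2}, and set
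\[
g_v=\lceil2r/3\rceil+\lfloor r/(4K)\rfloor\chi_v .
\]
Then $f_\triangle$ is linear in $x$, with coefficients at least $r/3$, and we can take $\gamma_s\gtrsim j_sn/b$. Inequality \eqref{conf} and the last step of that proof apply with $n$ in place of $\Delta$. They give $R\gtrsim n^2\lambda Nb=n^2N\ee^{-2\eps/3}$.
\end{proof}

\section{Conclusions}\label{s:con}
In the range \eqref{range}, Theorem~\ref{main} shows how far the unbiased $k$-star estimator of \cite{zheng} can be improved, for every assignment of a fixed number of levels. For a common budget, the factor $1/\eps^2$ becomes $\ee^{-\eps/2}$ in one round and $\ee^{-2\eps/3}$ with interaction, and neither can be improved by more than a constant. The results are asymptotic, concern pure privacy, and use constants that we have not optimized. We leave open whether the constants can be made independent of $L$, and where the interactive triangle exponent lies in $[6/11,2/3]$ when all pairs are sensitive.

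\begin{thebibliography}{99}
\bibitem{zheng} L. Zheng, B. Deng, T. Zhang, Y. Shen, and Y. Cao, ``Graph analysis in decentralized online social networks with fine-grained privacy protection,'' arXiv:2212.05253, 2022.
\bibitem{imola} J. Imola, T. Murakami, and K. Chaudhuri, ``Locally differentially private analysis of graph statistics,'' in \emph{USENIX Security}, 2021.
\bibitem{eden} T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith, ``Triangle counting with local edge differential privacy,'' arXiv:2305.02263, 2023.
\bibitem{chen} X. Chen and P. Peng, ``The power of interaction in locally edge-private subgraph counting,'' arXiv:2611.05038, 2026.
\bibitem{ghosh} A. Ghosh, T. Roughgarden, and M. Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, 2012.
\bibitem{geng} Q. Geng and P. Viswanath, ``The optimal noise-adding mechanism in differential privacy,'' \emph{IEEE Trans. Inf. Theory}, 2016.
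\bibitem{hss} Q. Hillebrand, V. Suppakitpaisarn, and T. Shibuya, ``Unbiased locally private estimator for polynomials of Laplacian variables,'' in \emph{KDD}, 2023.
\bibitem{hips} Q. Hillebrand, J. Imola, R. Pagh, and S. Sejer, ``Privacy by postprocessing the discrete Laplace mechanism,'' arXiv:2605.06502, 2026.
\bibitem{uldp} T. Murakami and Y. Kawamoto, ``Utility-optimized local differential privacy mechanisms for distribution estimation,'' in \emph{USENIX Security}, 2019.
\bibitem{idldp} X. Gu, M. Li, L. Xiong, and Y. Cao, ``Providing input-discriminative protection for local differential privacy,'' in \emph{ICDE}, 2020.
\bibitem{knrs} S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith, ``Analyzing graphs with node differential privacy,'' in \emph{TCC}, 2013.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
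\bibitem{cr} D. G. Chapman and H. Robbins, ``Minimum variance estimation without regularity assumptions,'' \emph{Ann. Math. Statist.}, 1951.
\end{thebibliography}
\end{document}
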